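# Truthful Privacy-Preserving Crowdsourced Spectrum Sensing with Tight Worst-Case Additive Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum database that recruits sensing participants by auction can leak their locations through the list of winners. Jin and Zhang's PriCSS limits this leakage, with a stated social cost of γOPT + O(ln n) for n participants whose public bundles contain at most γ subtasks. For every fixed γ, we give a polynomial-time, universally truthful, purely ε-differentially private auction that lowers the ratio to the harmonic number H_γ. For costs in [0,1], its expected additive term is O(Σ_t min{1, f_t e^{−ε}}), where f_t participants bid for subtask t. If all f_t ≥ 2, this order is optimal in the worst case, whatever the ratio and running time. A second auction attains the same order with a constant independent of γ, at any fixed relative increase of the ratio.**

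## I. Introduction

Crowdsourced spectrum sensing lets a spectrum database administrator buy measurements from mobile users. A user's cost depends on how far he must travel. An auction that favors low costs therefore tells observers who lives or works near the sensing locations.

Jin and Zhang [1] demonstrated such attacks and proposed PriCSS, a greedy set-cover auction that draws each winner with the exponential mechanism. They state that PriCSS is $(\varepsilon,\delta)$-differentially private and truthful in expectation. Their Theorem 4 bounds its social cost by $\gamma\mathsf{OPT}+O(\ln n)$ with high probability.

Two challenges remain. First, the ratio $\gamma$ is far above the non-private ratio $H_\gamma=1+\frac12+\cdots+\frac1\gamma$. Second, the additive term does not show what privacy costs, because it hides both $\varepsilon$ and the number $m$ of subtasks. Suppose that costs lie in $[0,1]$ and each subtask has $f\ge2$ bidders. We show that PriCSS can lose $\Omega(m\min\{1,\ln f/\varepsilon\})$, whereas the optimal worst-case loss is $\Theta(m\min\{1,fe^{-\varepsilon}\})$.

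This paper presents two auctions, PriPack and PriClock, together with a matching lower bound. For costs in $[0,1]$, and with the entire cost of a participant protected as in [1], let $\Psi=\sum_t\min\{1,f_te^{-\varepsilon}\}$. This is at most $\gamma ne^{-\varepsilon}$. Our results are as follows.

- **Pure differential location privacy.** In both auctions the winner set is $\varepsilon$-differentially private with respect to any one cost (Theorem 2).
- **Lower social cost.** PriPack has expected cost at most $H_\gamma\mathsf{OPT}+O_\gamma(\Psi)$ and runs in polynomial time for fixed $\gamma$ (Theorem 3). PriClock has expected cost at most $(1+4\eta)H_\gamma\mathsf{OPT}+12\Psi/\eta^2$ for any $\eta\in(0,1/4]$ and runs in polynomial time for all $\gamma$ (Theorem 4).
- **Optimality.** For any numbers $f_t\ge2$, there are bundles on which every private mechanism has expected cost $\Omega(\Psi)$ for some input with $\mathsf{OPT}=0$. This holds even for $\delta=1/4$ (Theorem 1).
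- **Universal truthfulness.** Reporting the true cost is a dominant strategy for every outcome of the random choices (Theorem 5).

The exponential gain in the additive term occurs when $\varepsilon$ exceeds $\ln f_t$. Below that point, the lower bound rules out more than a constant-factor gain over the trivial bound $m$. To make small $\varepsilon$ useful, we also allow protection within a bounded radius. For fixed $\gamma$, the additive term of PriPack has the optimal worst-case order at every radius in our model and every $\varepsilon>0$.

## II. Related Work

The closest schemes are PriCSS [1], its journal version [2], and BidGuard [3]. All of them draw winners with the exponential mechanism. The scheme in [4] also protects bids but targets the total payment. Huang and Kannan [5] make the exponential mechanism truthful for general welfare problems, without a general polynomial-time implementation.

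Private set cover in the sense of Gupta et al. [6] hides the elements to be covered. Here the elements are public and the costs are hidden.

Optimization with private weights was studied by Sealfon [7] and by Hladík and Tětek [8]. Imola, Pagh, and Retschmeier [9] prove tight lower bounds for spanning trees and matchings. Their Theorem 6.1, credited there to ongoing work, shows that Laplace noise followed by exact optimization loses $O((k/\varepsilon)\ln(n/k))$ when $k$ of $n$ items are selected. These papers let adjacent inputs differ in many weights with bounded $\ell_1$ distance. That is a stronger requirement than the one in [1], and we make no claim under it. For small $\varepsilon$ and a small radius, our bounds have the same logarithmic form as theirs. The term $f_te^{-\varepsilon}$ needs different arguments in both directions.

We use several known ideas. The harmonic charging argument is Chvátal's [10], and critical payments for greedy auctions appear in [11]. Geometric noise is standard for integer queries [12]. Shifting a noise variable chosen according to the output is the proof technique for report-noisy-max [13]. PriClock combines geometric thresholds, as in [14], with randomized response [15]. Our private payments apply the transformation of Babaioff, Kleinberg, and Slivkins [16].

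## III. System and Adversary Models

### A. System Model

We use the auction model of [1]. There is a set $\mathcal T$ of $m$ subtasks. Participant $i\in\{1,\dots,n\}$ has a public bundle $L_i\subseteq\mathcal T$ with $1\le|L_i|\le\gamma$. He reports a cost $c_i\in[c_{\min},c_{\max}]$, where $0\le c_{\min}<c_{\max}$. Only the cost can be misreported. Let $\Delta=c_{\max}-c_{\min}$, $N_t=\{i:t\in L_i\}$, and $f_t=|N_t|\ge1$.

A mechanism must always output a winner set $\mathcal W$ whose bundles cover $\mathcal T$. Its social cost is $c(\mathcal W)=\sum_{i\in\mathcal W}c_i$, and $\mathsf{OPT}$ is the minimum over all covers. In running times, an arithmetic operation or a draw of a noise variable counts as one step.

### B. Adversary Model

As in [1], the administrator is trusted and publishes the winners. Bids, payments, and random choices stay confidential. Section VII-C also treats attackers who pool their own payments.

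Fix an integer $R\ge1$ and let $s=\Delta/R$. Two cost vectors are *adjacent* if they differ in one entry, by at most $s$. The model of [1] is $R=1$. If travel costs $\rho$ per unit distance, moving a base location by $r$ changes a round-trip cost by at most $2\rho r$. A general $R$ thus protects locations within radius $s/(2\rho)$, in the spirit of [17].

For $\varepsilon>0$, write $q=e^{-\varepsilon}$ and

$$\psi_t=\sum_{j=1}^{R}\min\{1,f_tq^j\},\qquad \Psi=s\sum_{t\in\mathcal T}\psi_t. \tag{1}$$

For $R=\Delta=1$, this is the quantity in Section I.

## IV. Participant Selection without Privacy

We first write the greedy algorithm in a form that has a fixed scanning order. A *piece* is a pair $(i,Q)$ with $\varnothing\ne Q\subseteq L_i$. Given a price $b(i,Q)$, its *key* is $b(i,Q)/|Q|$.

*Greedy packing* scans the pieces by increasing key, breaking ties in a fixed public order. It accepts a piece if its set is disjoint from the sets of all pieces accepted so far. Since singletons are pieces, the accepted sets partition $\mathcal T$. The winners are the owners of accepted pieces, and each winner performs his whole bundle.

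The first lemma is an elementary stability property of greedy scans.

**Lemma 1.** *Let $\mathcal A$ be the set of pieces accepted under prices $b$. If $b'\le b$ on $\mathcal A$ and $b'\ge b$ outside $\mathcal A$, then $\mathcal A$ is also the accepted set under $b'$.*

*Proof:* Every piece $x\notin\mathcal A$ meets a piece $y\in\mathcal A$ that precedes it under $b$. The key of $y$ does not rise and the key of $x$ does not fall, so $y$ precedes $x$ under $b'$ too.

Now use induction along the new order. A piece of $\mathcal A$ is accepted, because only other pieces of $\mathcal A$ were accepted before it. A piece $x\notin\mathcal A$ is rejected, because its $y$ has been accepted. ■

Fix an optimal cover, and assign each subtask $t$ to a member $\sigma(t)\in N_t$ of that cover.

**Lemma 2.** *Suppose that $u_i,d_i\ge0$ and $c_i-d_i\le b(i,Q)\le c_i+u_i$ for all pieces. Then*

$$c(\mathcal W)\le H_\gamma\mathsf{OPT}+\sum_{t\in\mathcal T}\Big(u_{\sigma(t)}+\max_{i\in N_t}d_i\Big). \tag{2}$$

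*Proof:* Let $\pi_t$ be the key of the accepted piece containing $t$. The accepted sets are nonempty and partition $\mathcal T$, so

$$c(\mathcal W)\le\sum_{(i,Q)\in\mathcal A}\big(b(i,Q)+d_i\big)\le\sum_t\pi_t+\sum_t\max_{i\in N_t}d_i.$$

For a member $i$ of the optimal cover, list $\sigma^{-1}(i)$ as $t_1,t_2,\dots$, in reverse order of acceptance of the pieces containing them. Just before the piece containing $t_k$ is accepted, no accepted piece meets $\{t_1,\dots,t_k\}$. So $(i,\{t_1,\dots,t_k\})$ was not scanned earlier, since it would have been accepted. Hence $\pi_{t_k}\le(c_i+u_i)/k\le c_i/k+u_i$. Summing over $k$ and $i$ gives (2). ■

## V. Your Privacy Has a Price

Before designing the auctions, we show how much any private mechanism must lose. The bound assumes neither truthfulness nor efficiency. The idea is to compare inputs that have one cheap bidder with inputs that have two.

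**Theorem 1.** *Fix integers $f_t\ge2$ for $t\in\mathcal T$, and let each subtask $t$ have $f_t$ bidders with bundle $\{t\}$. For every $(\varepsilon,\delta)$-differentially private mechanism (Definition 1 below), there is a cost vector with $\mathsf{OPT}=mc_{\min}$ on which $\mathbb E[c(\mathcal W)]-\mathsf{OPT}$ is at least*

*(a) $(1-2\delta)\Psi/5$, if $R=1$ and $\delta<1/2$;*

*(b) $\Psi/54$, if $R$ is arbitrary and $\delta\le(1-q)/(11n)$.*

*Proof:* Consider one subtask with $f$ bidders, and fix the costs of all other participants. Choose a level $j\in\{1,\dots,R\}$. Call a bidder *cheap* if his cost is $c_{\min}$ and *expensive* if it is $c_{\min}+js$. Switching one bidder between these costs takes $j$ adjacent steps. The two inputs therefore satisfy the privacy inequality with factor $K=e^{j\varepsilon}$ and additive term $\delta_j=\delta\sum_{l=0}^{j-1}e^{l\varepsilon}$.

Let $w$ be the lowest-indexed winner among the $f$ bidders. Write $\Pr_S$ for probabilities when the bidders in $S$ are cheap and the rest are expensive. For $k=1,2$, let $x_k$ be the average of $\Pr_S[w\notin S]$ over sets $S$ of size $k$. For $i\ne l$,

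$$\Pr\nolimits_{\{i,l\}}[w=l]\le K\Pr\nolimits_{\{i\}}[w=l]+\delta_j.$$

Summing over ordered pairs gives $\binom f2(1-x_2)\le Kfx_1+f(f-1)\delta_j$, that is,

$$2Kx_1+(f-1)x_2\ge(f-1)(1-2\delta_j).$$

Choose the size of $S$ to be 1 or 2 with odds $2K:(f-1)$, and then choose $S$ uniformly. If $\delta_j\le1/2$, the expected excess $c_w-c_{\min}$ is at least

$$js\,\frac{(1-2\delta_j)(f-1)}{2K+f-1}\ \ge\ \frac{1-2\delta_j}{5}\,s\,j\,g(j),\qquad g(j):=\min\{1,fq^j\}. \tag{3}$$

Here we used $f-1\ge f/2$.

Draw the costs in this way independently for each subtask, with its own level $j$. The bidder sets are disjoint, so the bounds (3) add up. Some cost vector attains at least the average. Taking $j=1$ proves (a).

For (b), let $a=\min\{R,\lfloor\ln f/\varepsilon\rfloor\}$, $\ell=\lceil1/\varepsilon\rceil$, and $a'=\min\{R,a+\ell\}$. The first $a$ values of $g$ equal 1. Split the remaining values into blocks of length $\ell$, the last possibly shorter. Each value in the first block is at most $e\,g(a')$, because $(\ell-1)\varepsilon<1$. Each later block sums to at most $1/e$ times the preceding one. Therefore

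$$\sum_{j=1}^Rg(j)\le a\,g(a)+\frac{e^2}{e-1}\,a'g(a').$$

Some positive $j\in\{a,a'\}$ thus has $j\,g(j)\ge\psi_t/5.31$. For this level, $(j-1)\varepsilon\le\ln f+1$, so $\delta_j\le\delta ef/(1-q)<1/4$. Substituting in (3) proves (b). ■

When $c_{\min}=0$, these inputs have $\mathsf{OPT}=0$, so no approximation ratio can absorb the loss. Taking $f_t=2$ also shows that the $O(\ln n)$ term of [1] cannot be uniform in $m$. For fixed $\varepsilon$ and $\delta<1/2$, the loss on these bundles is linear in $m=n/2$.

## VI. Participant Selection with Differential Location Privacy

### A. Background

**Definition 1** ([13]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if

$$\Pr[\mathcal M(c)\in\mathcal S]\le e^\varepsilon\Pr[\mathcal M(c')\in\mathcal S]+\delta$$

for all adjacent $c,c'$ and all events $\mathcal S$. When $\delta=0$, it is $\varepsilon$-differentially private.

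**Definition 2.** A mechanism is *universally truthful* if, for every fixed outcome of its random choices, reporting the true cost is a dominant strategy. It is *truthful in expectation* if this holds for expected utility.

We use two standard facts about one-parameter auctions [11], [18].

- Suppose that a deterministic rule is monotone, so that a winner still wins after lowering his bid. Pay each winner his *critical value*, the supremum of his winning bids in $[c_{\min},c_{\max}]$, and pay losers nothing. The auction is then truthful, and truthful bidders never lose money.
- Suppose that the winning probability $x(c_i)$ is nonincreasing. Then the expected payment $c_ix(c_i)+\int_{c_i}^{c_{\max}}x(u)\,du$ makes the auction truthful in expectation.

### B. PriPack

To match Theorem 1, we want noise that is zero except with probability $O(e^{-\varepsilon})$. Geometric noise in multiples of $s$ has this property. It does not hide a real-valued cost, because the noisy value reveals the cost modulo $s$. However, only the winners are published, and by Lemma 1 it suffices to move the right pieces in the right direction. We give each participant one noise variable for every move that may be needed.

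Let $\mathcal F_i$ consist of all families of pairwise disjoint nonempty subsets of $L_i$, including the empty family. Then $|\mathcal F_i|\le B$, where $B$ is the number of partitions of a $(\gamma+1)$-element set.

**Algorithm 1** PriPack

1. For every $i$ and $\mathcal P\in\mathcal F_i$, draw $U_{i,\mathcal P}$ and $D_{i,\mathcal P}$ independently. Each takes the value $k\in\{0,1,\dots\}$ with probability $(1-q)q^k$.
2. For every piece, let $b(i,Q)$ be the point of $[c_{\min},c_{\max}]$ nearest to
$$c_i+s\sum_{\mathcal P:\,Q\notin\mathcal P}U_{i,\mathcal P}-s\sum_{\mathcal P:\,Q\in\mathcal P}D_{i,\mathcal P}. \tag{4}$$
3. Run greedy packing and publish the unordered winner set.
4. Pay critical values, keeping the noise fixed.

### C. PriClock

The constant $B$ grows quickly with $\gamma$. Our second auction avoids it by letting prices rise along a geometric grid. It is defined for $R=1$ and $[c_{\min},c_{\max}]=[0,1]$.

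Fix $\eta\in(0,1/4]$. Put $\lambda=\ln(1+\eta)\ge0.89\eta$ and $J=\lceil\varepsilon/\lambda\rceil$. The grid is $P_r=(1+\eta)^{r-J}$ for $0\le r\le J$, so $P_0\le q$ and $P_J=1$. Subtask $t$ is *open* in round $r$ if

$$P_r\ge\theta_t:=\min\{1,f_tq/\eta^2\}.$$

The administrator simulates the following offers internally.

**Algorithm 2** PriClock

1. If $e^\varepsilon<4(J+1)$, output an inclusion-minimal cover chosen without looking at the costs, pay each winner 1, and stop.
2. Independently for each $i$, let $Y_i$ equal each grid value with probability $2q$, and 0 otherwise. Set $b_i=\max\{c_i,Y_i\}$. Draw independent coins $C_{i,r}\in\{0,1\}$, each equal to 1 with probability $2q$.
3. For $r=0,\dots,J$, and within each round for $i=1,\dots,n$:
   - Let $Q$ be the uncovered part of $L_i$. Skip $i$ if $Q$ contains no open subtask.
   - Let $o$ be the least grid value that is at least $\min\{1,P_r|Q|\}$. Skip $i$ if he has already received an offer of at least $o$.
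   - Offer $o$ to $i$. He accepts if $o\ge b_i$ or $C_{i,r}=1$. In that case he wins, and all of $L_i$ becomes covered.
4. Publish the winners and pay critical values, keeping the random choices fixed.

Past Step 1 we have $2q(J+1)\le1/2$, so Step 2 is well defined. In round $J$ all subtasks are open, and an offer of 1 is always accepted. The output is therefore a cover. The selection takes time polynomial in $n,m,\varepsilon$, and $1/\eta$.

## VII. Performance Analysis

### A. Differential Location Privacy

**Theorem 2.** *The winner sets of PriPack and PriClock are $\varepsilon$-differentially private. For PriClock, the order of selection may be published too.*

*Proof:* For PriPack, let $c,c'$ be adjacent and differ at $i$. Fix a possible set $\mathcal A$ of accepted pieces. Then $\mathcal P=\{Q:(i,Q)\in\mathcal A\}$ belongs to $\mathcal F_i$. Take any noise vector that produces $\mathcal A$ under $c$, and modify it as follows.

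- If $c_i'>c_i$, add 1 to $D_{i,\mathcal P}$. Under $c'$, expression (4) changes by $c_i'-c_i-s\le0$ for $Q\in\mathcal P$, and by $c_i'-c_i>0$ for $Q\notin\mathcal P$.
- If $c_i'<c_i$, add 1 to $U_{i,\mathcal P}$. Under $c'$, expression (4) changes by $c_i'-c_i<0$ for $Q\in\mathcal P$, and by $c_i'-c_i+s\ge0$ for $Q\notin\mathcal P$.

Projection onto $[c_{\min},c_{\max}]$ is nondecreasing, and the prices of other participants do not change. By Lemma 1, the modified noise produces $\mathcal A$ under $c'$.

For fixed $\mathcal A$, the modification is injective and multiplies the probability of a noise vector by exactly $q$. Hence $\Pr_{c'}[\mathcal A]\ge q\Pr_c[\mathcal A]$. The winner set is a function of $\mathcal A$, which proves the claim.

For PriClock, Step 1 ignores the costs. Otherwise, fix the costs and random choices of everyone except $i$. Let $o_1<\dots<o_h$ be the offers that $i$ receives if he refuses every offer below 1. This list does not depend on $c_i$ or on his random choices.

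The ordered winner list is determined by which of these offers he accepts, or by his accepting none. The last alternative is possible only if all the offers are below 1. We show that each possible alternative has probability at least $q$, whatever $c_i$ is. Any given set of his coins is all zero with probability at least $1-2q(J+1)\ge1/2$.

- If $o_l\ge c_i$, he accepts $o_l$ whenever $Y_i=o_l$ and his earlier coins are zero.
- If $o_l<c_i$, he accepts $o_l$ whenever its coin is 1 and his earlier coins are zero.
- If all offers are below 1, he accepts none whenever $Y_i=1$ and all his coins are zero.

Each event has probability at least $2q\cdot\frac12=q$. The probability of each alternative thus lies in $[q,1]$ for every $c_i$, so it changes by a factor of at most $e^\varepsilon$. Averaging over the other random choices completes the proof. ■

### B. Approximate Social Cost Minimization

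**Theorem 3.** *For all $\varepsilon>0$, all $R\ge1$, and all cost vectors, PriPack satisfies*

$$\mathbb E[c(\mathcal W)]\le H_\gamma\mathsf{OPT}+2B\Psi.$$

*If $R=1$, then for every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$c(\mathcal W)\le H_\gamma\mathsf{OPT}+8B\Psi+2\gamma\Delta\ln(1/\beta).$$

*Proof:* Number the members of each $\mathcal F_i$ by $h=1,\dots,B$, and treat missing variables as zero. Lemma 2 applies with

$$u_i=s\min\Big\{R,\sum_hU_{i,h}\Big\},\qquad d_i=s\min\Big\{R,\sum_hD_{i,h}\Big\}.$$

Each variable is at least $j$ with probability at most $q^j$. A union bound over $N_t$ gives

$$\mathbb E\max_{i\in N_t}d_i\le s\sum_{h=1}^B\sum_{j=1}^R\Pr\Big[\max_{i\in N_t}D_{i,h}\ge j\Big]\le Bs\psi_t.$$

Likewise, $\mathbb E\,u_{\sigma(t)}\le Bs\sum_{j=1}^Rq^j\le Bs\psi_t$. Substituting in (2) proves the first bound.

Now let $R=1$. Let $Z_i$ indicate that some noise variable of $i$ is nonzero. These indicators are independent, and $\mathbb EZ_i\le2Bq$. The term of $t$ in (2) is at most $2\Delta$, and it vanishes unless $Z_i=1$ for some $i\in N_t$.

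Call $t$ *heavy* if $f_tq\ge1$, and *light* otherwise. Let $m_0$ be the number of heavy subtasks, and let $\ell_i\le\gamma$ be the number of light subtasks in $L_i$. The sum in (2) is at most $2\Delta(m_0+S)$, where

$$S=\sum_i\ell_iZ_i,\qquad \mathbb ES\le2B\sum_{t\text{ light}}f_tq.$$

Since $e^x\le1+(e-1)x$ on $[0,1]$, we have $\mathbb E\,e^{S/\gamma}\le\exp((e-1)\mathbb ES/\gamma)$. By Markov's inequality, $S\le2\,\mathbb ES+\gamma\ln(1/\beta)$ with probability at least $1-\beta$. The second bound follows from $\Psi=\Delta(m_0+\sum_{t\text{ light}}f_tq)$. ■

**Theorem 4.** *For $R=1$, costs in $[0,1]$, and $\eta\in(0,1/4]$, PriClock satisfies*

$$\mathbb E[c(\mathcal W)]\le(1+4\eta)H_\gamma\mathsf{OPT}+12\Psi/\eta^2.$$

*Proof:* Here $\psi_t=\min\{1,f_tq\}\ge q$ and $P_0\le\theta_t\le\psi_t/\eta^2$.

Suppose first that the algorithm stops in Step 1. Then $e^\varepsilon<4\varepsilon/\lambda+8$. Put $z=\eta e^{\varepsilon/2}$. Using $\varepsilon\le(2/e)e^{\varepsilon/2}$ and $\eta\le1/4$, we get $z^2<3.31z+0.5$, and hence $z^2<12$. The cost is at most $m\le e^\varepsilon\Psi\le12\Psi/\eta^2$.

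Otherwise, let $\pi_t=P_r$ if $t$ is covered in round $r$, and let $\Pi=\sum_t\pi_t$. We first bound $\Pi$. For a member $i$ of the optimal cover, list $\sigma^{-1}(i)$ as $t_1,t_2,\dots$ in reverse order of coverage. Suppose that $t=t_k$ is covered in round $r$.

- If $r$ is no later than the first round in which $t$ is open, then $\pi_t\le(1+\eta)\theta_t$.
- Otherwise $t$ is open in round $r-1$, and $t_1,\dots,t_k$ remain uncovered throughout that round. By the end of it, $i$ has refused an offer of at least $\min\{1,kP_{r-1}\}$. Since $b_i\le1$, this gives $kP_{r-1}<b_i$. Hence $\pi_t\le(1+\eta)(c_i/k+Y_i)$.

We also have $\mathbb EY_i\le2q(1+\eta)/\eta\le q/\eta^2$. Summing over the subtasks gives

$$\mathbb E\,\Pi\le(1+\eta)\big(H_\gamma\mathsf{OPT}+2\Psi/\eta^2\big). \tag{5}$$

A winner who accepts an offer $o\ge b_i$ costs at most $o\le(1+\eta)P_r|Q|$. Together these winners cost at most $(1+\eta)\Pi$.

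Every other winner accepted because of a coin and costs at most 1. Attribute each offer, before its coin is examined, to the first open subtask of $Q$. Let $X_t$ count the offers attributed to $t$ whose coin is 1. Such an offer covers $t$, so $X_t\le1$. If $\theta_t=1$, this already gives $X_t\le\psi_t/\eta^2$.

Suppose instead that $\theta_t=f_tq/\eta^2<1$. Offers are attributed to $t$ only in rounds with $\theta_t\le P_r\le\pi_t$. Since $\ln x\le x/e$, there are at most $1+\pi_t/(e\lambda\theta_t)$ such rounds, each with at most $f_t$ such offers. Each coin is independent of the history preceding it. Therefore

$$\mathbb EX_t\le2qf_t\Big(1+\frac{\mathbb E\,\pi_t}{e\lambda\theta_t}\Big)\le2\psi_t+\eta\,\mathbb E\,\pi_t.$$

In both cases $\mathbb EX_t\le\psi_t/\eta^2+\eta\,\mathbb E\,\pi_t$. Thus $\mathbb E[c(\mathcal W)]\le(1+2\eta)\mathbb E\,\Pi+\Psi/\eta^2$. The theorem follows from (5) and $(1+2\eta)(1+\eta)\le1+4\eta\le2$. ■

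### C. Truthfulness

**Theorem 5.** *PriPack and PriClock are universally truthful, and a truthful participant never has negative utility. Each payment can be computed from one additional run of the selection.*

*Proof:* Fix the random choices and all bids except $c_i$.

For PriPack, run the scan with the pieces of $i$ deleted. This reduced scan agrees with the real one until a piece of $i$ is accepted. So $i$ wins exactly when one of his pieces precedes every piece that meets it and is accepted in the reduced scan. His keys are nondecreasing in $c_i$, so the rule is monotone. The reduced scan gives a threshold key for each of his pieces, and (4) converts it into a threshold on $c_i$. His critical value is the largest of these thresholds, capped at $c_{\max}$.

For PriClock, Step 1 is a constant rule. Otherwise, take the offers $o_1<\dots<o_h$ from the proof of Theorem 2. If there are none, $i$ loses at every bid. If one of their coins is 1, he wins at every bid. In the remaining case, he wins exactly when $\max\{c_i,Y_i\}\le o_h$. The rule is again monotone, and a winner's critical value is 1 or $o_h$. ■

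A critical payment can reveal another participant's cost to its recipient. The transformation of [16] removes this leak if truthfulness in expectation is enough. We include its short proof.

**Corollary 1.** *Let $\alpha$ be the ratio of either auction, under the assumptions of Theorem 3 or 4, and let $\mu\in(0,1)$. There is a variant that is truthful in expectation and pays every winner at least his bid. For each $i$, the winner set and the payments to all participants other than $i$ are jointly $\varepsilon$-differentially private in $c_i$. The bound on expected social cost increases by at most $\alpha\mu m\Delta$.*

*Proof:* Put $v_i=c_{\max}-c_i$. Independently for each $i$, let $\chi_i=1$ with probability $1-\mu$. Otherwise draw $\chi_i$ from the density $(1-\mu)z^{-\mu}$ on $(0,1)$. Run the selection on $y_i=c_{\max}-\chi_iv_i$. Pay each winner $c_i$, plus a bonus of $v_i/\mu$ if $\chi_i<1$.

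Let $a(v)$ be the probability that $i$ wins when $y_i=c_{\max}-v$. It is nondecreasing in $v$. Define

$$A(v)=\int_0^1a(vz)(1-\mu)z^{-\mu}\,dz.$$

The new winning probability is $\bar a=(1-\mu)a+\mu A$, which is also nondecreasing. The expected bonus is

$$vA(v)=(1-\mu)v^\mu\int_0^va(u)u^{-\mu}\,du.$$

This vanishes at 0 and has derivative $\bar a(v)$ almost everywhere, so it equals $\int_0^v\bar a(u)\,du$. This is the payment formula of Section VI-A.

For fixed $\chi$, adjacent cost vectors give adjacent vectors $y$. The other payments depend only on $\mathcal W$, $\chi$, and the other costs, so Theorem 2 gives privacy. Finally, $c\le y$, and an optimal cover with at most $m$ members has expected $y$-cost at most $\mathsf{OPT}+\mu m\Delta$. ■

A small $\mu$ makes the extra social cost negligible, at the price of rare large bonuses.

## VIII. Performance Evaluation

We compare the schemes analytically, with $R=1$ and costs in $[0,1]$.

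**The gap to PriCSS.** Give each subtask $f\ge2$ singleton bidders. One has cost 0, and the others have cost $x=\min\{1,\ln f/\varepsilon\}$. For each subtask, PriCSS picks a bidder with probability proportional to $e^{-\varepsilon'c_i}$. Its parameter $\varepsilon'$ is at most the privacy level $\varepsilon$ certified by [1, Theorem 3]. Since $e^{-\varepsilon'x}\ge1/f$, an expensive bidder wins with probability at least $(f-1)/(2f-1)\ge1/3$. For PriPack with $\gamma=1$ we have $B=2$. The expected costs therefore satisfy

$$\text{PriCSS}\ \ge\ \frac m3\min\Big\{1,\frac{\ln f}{\varepsilon}\Big\},\qquad \text{PriPack}\ \le\ 4m\min\{1,fe^{-\varepsilon}\}.$$

Our bound thus cannot be obtained from a better analysis of PriCSS.

The same lower bound holds for the exponential mechanism with weights $e^{-\varepsilon c(\mathcal W)}$ on minimal covers. Adding Laplace noise of scale $1/\varepsilon$ to the costs and then optimizing exactly also loses at least $m/(4\varepsilon)$ for $\varepsilon\ge1$. To see this, take $f=2$ and $x=1/\varepsilon$. The difference of two unit Laplace variables exceeds 1 with probability $3/(4e)>1/4$.

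**When $O(\ln n)$ is attainable.** For fixed $\gamma$ and $\varepsilon\ge\ln n-\ln\ln n$, we have $\Psi\le\gamma\ln n$. Theorem 3 then gives $H_\gamma\mathsf{OPT}+O(\ln n)$ with probability at least $1-1/n$, uniformly in $m$. Conversely, Theorem 1 with $f_t=2$ and $\delta\le1/4$ shows that such a guarantee requires $\varepsilon\ge\ln n-\ln\ln n-O(1)$. The three mechanisms compared above require $\varepsilon=\Omega(n/\ln n)$.

**The ratio.** For large $\gamma$, it is NP-hard to approximate set cover with sets of size at most $\gamma$ within $\ln\gamma-O(\ln\ln\gamma)$ [19]. With unit costs and $\varepsilon=2\ln n$, an additive term $O_\gamma(\Psi)$ tends to zero. Unless $\mathrm{NP}=\mathrm{RP}$, a polynomial-time mechanism with this additive term for every $\varepsilon$ can therefore improve on $H_\gamma$ by at most $O(\ln\ln\gamma)$.

## IX. Conclusions

For fixed bundle size, we improved the guarantee of PriCSS to the ratio $H_\gamma$, with pure differential privacy, universal truthfulness, and an additive term of optimal worst-case order. Optimality here is over bundle structures with given bidder counts $f_t\ge2$, and particular structures may allow a smaller loss. We have not tuned the constants. It remains open whether the exact ratio $H_\gamma$ can be combined in polynomial time with an additive term $O(\Psi)$ whose constant is independent of $\gamma$.
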